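\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\T{^{\mathrm T}}
\def\tr{\operatorname{tr}}
\def\kl{\operatorname{kl}}
\def\expit{\operatorname{expit}}
\def\Id{\mathrm{Id}}
\def\E{\mathbb E}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\z{\mathbf z}
\def\Z{\mathbf Z}
\def\bu{\mathbf u}
\def\be{\mathbf e}
\def\bh{\mathbf h}
\def\bb{\boldsymbol\beta}
\def\bxi{\boldsymbol\xi}
\def\bpsi{\boldsymbol\psi}
\def\bSig{\boldsymbol\Sigma}
\def\A{\mathbf A}
\def\D{\mathbf D}
\def\bH{\mathbf H}
\def\I{\mathbf I}
\def\J{\mathbf J}
\def\X{\mathbf X}
\def\cU{\mathcal U}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cT{\mathcal T}
\def\cN{\mathcal N}
\def\sq{^{\otimes2}}
\def\done{\hfill$\blacksquare$}

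\title{Positive-only surrogates give uniformly optimal sampling for logistic risk prediction under measurement constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses are expensive and a surrogate flags some of the cases for free, one has to choose which of the remaining responses to measure. Optimal designs for this problem usually start from a random pilot sample, which fails when cases are rare. We show that, in logistic risk prediction, the surrogate removes this obstacle, even if its sensitivity is an arbitrary unknown function of the covariates within fixed bounds. We construct a two-round procedure that keeps to a hard budget, pilot included, and whose expected excess cross-entropy is at most $1+o(1)$ times the design value of an oracle who knows the true parameter. The guarantee holds in finite samples. Its constants do not depend on the prevalence, the size of the coefficients or the conditioning of the information matrix. For risks bounded away from one, the only further requirement is that some design within the budget estimates the log-odds with small variance. A matching lower bound covers all adaptive designs and all predictors. The oracle value never exceeds the optimum of Park and Lee (2026), and can be smaller by a power of the pool size $N$. The surrogate is essential: in a three-parameter example, $N^{1/2}$ measurements give excess loss $O(N^{-1})$ with it, while no procedure improves on order $N^{-1/2}$ without it.
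\end{abstract}

\section{Introduction}

Electronic health records hold covariates and diagnostic codes for very many patients, but the true disease status is known only after chart review. A code is often a positive-only surrogate: a coded patient has the disease, while an uncoded patient may or may not. With $N$ records and resources for $C$ reviews, an investigator must choose the charts from which a risk prediction model will be learned. The choice matters most when the disease is rare, because most charts then carry almost no information.

Optimal subsampling makes this choice by minimizing an asymptotic criterion for an inverse-probability-weighted (IPW) estimator \citep{wang18,zhang21}. Versions that use surrogates are due to \citet{lee23} and \citet{shen25}. Our starting point is Theorem~3 of \citet{park26}, whose criterion is the out-of-sample cross-entropy. It states that their design is best, up to $o(N^{-1})$, among designs used with the IPW estimator. The theorem concerns a fixed distribution. It requires the risk, the smallest eigenvalue of the information matrix and the sampling probabilities to stay away from zero. It also requires a consistent preliminary estimator, whose cost is not charged to the budget.

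Part of the room for improvement is understood. Dropping the weights lowers the variance \citep{wang24}, and efficiency bounds for adaptive designs are available at a fixed distribution \citep{armstrong22}. The result closest to ours is that of \citet{chaudhuri15}. Their two-stage maximum likelihood method attains an oracle design value with leading constant one, when labels can be drawn with replacement. Its first stage is a uniform sample whose size grows with the inverse information, and they ask whether a better first stage can reduce this cost in ill-conditioned problems. \citet{fu26} let the prevalence $\delta$ vanish and obtain minimax estimation rates up to logarithms, but their uniform pilot has size at least of order $d^2/\delta$ in dimension $d$. \citet{zhou25} allow arbitrary bounded covariates and match the best label complexity up to a polynomial. \citet{mason22} study adaptive first stages in logistic bandits.

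It is natural to ask the surrogate for help at the first stage. If its sensitivity is constant, the surrogate alone can identify the model \citep{zhang20}, and surrogate-guided enrichment is an established technique \citep{tan22}. In general, however, flagged cases are a biased sample of all cases, and active learning can perpetuate such a bias \citep{silcock26}. We let the sensitivity be any function of the covariates between two bounds. The surrogate then does not identify the model parameter, whatever the pool size.

We make three contributions for the logistic model. First, we show that such a surrogate determines the risk up to a constant factor, except on an unknown set containing few cases, and we construct a pilot design that tolerates every such set. Second, we prove a finite-sample oracle inequality with leading constant one and a matching lower bound over all adaptive procedures. This strengthens Theorem~3 of \citet{park26}: the benchmark is smaller, the pilot is paid for, the three lower bounds above are removed, and the dimension may grow. Unlike the results of \citet{chaudhuri15} and \citet{fu26}, it applies even when a uniform sample of size $C$ would contain no case. Third, we prove that this uniform guarantee is impossible without the surrogate, and impossible for general smooth models.

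Section~\ref{sec:methods} gives the method and the main results. Section~\ref{sec:examples} works out examples and the impossibility result, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

\section{Proposed methods}\label{sec:methods}

Table~\ref{tab:symbols} lists the notation. Throughout, $N\ge3$ and $1\le C\le N$. The letters $K$ and $c$ denote large and small positive \emph{absolute} constants, which may change between occurrences. We write $\z\sq=\z\z\T$ and $\|\bh\|_\A^2=\bh\T\A\bh$, and $\preceq$ is the positive semidefinite order.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$y_i,\ s_i,\ \z_i$ & Binary response, binary surrogate with $s_i\le y_i$, covariates in $\mathbb R^d$\\
$\cU$ & Unlabeled units, $\{i:s_i=0\}$\\
$C$ & Measurement budget, pilot included\\
$\mu(A)$ & $\Pr(S=0,\Z\in A)$\\
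$\nu(A),\ \lambda(A)$ & $\Pr(S=1,\Z\in A)$ and $\Pr(S=0,Y=1,\Z\in A)$\\
$r_{\bb},\ v_{\bb}$ & $r_{\bb}(\z)=\expit(\z\T\bb)$ and $v_{\bb}=r_{\bb}(1-r_{\bb})$\\
$r_0,\ v_0$ & The same functions at the true parameter $\bb_0$\\
$\kappa\ge1$ & Bound on the odds that a case is flagged, and on their inverse\\
$L,\ m,\ B$ & $L=\log N$, $m=3000\,dL$, $B=128\kappa^2$\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:symbols}
\end{table}

\subsection{Risk prediction model and oracle benchmark}

The triples $(s_i,\z_i,y_i)$, $i=1,\dots,N$, are independent copies of $(S,\Z,Y)$. As in \citet{park26}, the model for $Y$ given $(S,\Z)$ is correctly specified. A correct model equals one when $S=1$, and we take it to be logistic when $S=0$:
\[
\Pr(Y=1\mid S=s,\Z=\z)=s+(1-s)\,r_0(\z).
\]

A \emph{procedure} sees all pairs $(s_i,\z_i)$ and measures the responses of distinct units in $\cU$. Each choice, and the decision to stop, may depend on everything seen so far and on independent randomization. It has \emph{budget} $C$ if its expected number of measurements is at most $C$. It returns a function $\wh r:\mathbb R^d\to[0,1]$, not necessarily logistic, and predicts $s+(1-s)\wh r(\z)$. Its expected out-of-sample cross-entropy exceeds that of the true model by
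\[
R(\wh r)=\E\int\kl\{r_0(\z),\wh r(\z)\}\,d\mu(\z),
\]
where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws.

A \emph{design} is a measurable $\pi:\mathbb R^d\to[0,1]$ with $N\int\pi\,d\mu\le C$. Put
\begin{equation}\label{eq:oracle}
\D=\int v_0\,\z\sq d\mu,\qquad
\I_\pi=N\int\pi v_0\,\z\sq d\mu,\qquad
V^*=\inf_\pi\tfrac12\tr(\D\I_\pi^{-1}),
\end{equation}
where the infimum is over designs with invertible $\I_\pi$. Thus $V^*$ is the best leading term available to an oracle who designs the study knowing $\bb_0$ and then uses maximum likelihood. Since $\I_\pi\preceq N\D$, we have $V^*\ge d/(2N)$.

Our assumption on the surrogate is that flagged and hidden cases have comparable distributions: for all Borel sets $A$,
\begin{equation}\label{eq:surrogate}
\nu(A)\le\kappa\{\lambda(A)+1/N\},\qquad \lambda(A)\le\kappa\{\nu(A)+1/N\}.
\end{equation}
This holds whenever the sensitivity $\Pr(S=1\mid Y=1,\Z)$ lies between $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. No model or smoothness is imposed on it. We use the following conditions.

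\begin{enumerate}
\item[(C1)] There are a design $\pi^\circ$, with $\J=\I_{\pi^\circ}$ finite and invertible, and a number $G>0$ such that
\[
\int_{\{\rho>1\}}v_0\,e^{4\rho}\,d\mu\le N^{-10},\qquad\text{where }\rho(\z)=\max\{1,(\z\T\J^{-1}\z/G)^{1/2}\}.
\]
\item[(C2)] At least one of the following holds.
\begin{enumerate}
\item[(a)] $\pi^\circ\equiv C/N$.
\item[(b)] Inequalities \eqref{eq:surrogate} hold, and $\mu\{r_0>1-1/\kappa\}\le\kappa/N$.
\item[(c)] Inequalities \eqref{eq:surrogate} hold, and $\pi^\circ=0$ wherever $r_0>1/(2B^2)$.
\end{enumerate}
\end{enumerate}
Set $\Gamma=1$ in case (a) and $\Gamma=\kappa^5d$ in cases (b) and (c). Our error terms depend only on
\[
\Delta=\Gamma\,d\,G\log N .
\]

The quantity $\z\T\J^{-1}\z$ is the large-sample variance of the fitted log-odds at $\z$ under $\pi^\circ$. Condition (C1) holds if this variance is at most $G$ for $\mu$-almost all $\z$, which is a population form of the leverage condition of \citet{jun21}. The integral also admits unbounded covariates. The condition is invariant under invertible linear maps of $\z$, and the procedure is told neither $\pi^\circ$ nor $G$.

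Case (a) is the classical situation in which uniform sampling works, and it asks nothing of the surrogate. Cases (b) and (c) are the new ones. In (b), risks are bounded away from one but may be arbitrarily small, and $\pi^\circ$ is unrestricted. In (c), risks may approach both zero and one, provided that $\pi^\circ$ uses low-risk units.

\subsection{Surrogate-based pilot sampling}

Let $\mathcal A$ consist of all intersections of two sets of the form $\{\z:\mathbf a\T\z>b\}$. For $A\in\mathcal A$, we compare the number of flagged cases with the fitted number of hidden cases,
\[
n_1(A)=\#\{i:s_i=1,\ \z_i\in A\},\qquad F_{\bb}(A)=\sum_{i\in\cU,\ \z_i\in A}r_{\bb}(\z_i).
\]
In the spirit of the minimum distance method of \citet{yatracos85}, we look for $\bb$ such that
\begin{equation}\label{eq:match}
F_{\bb}(A)<4\kappa\{n_1(A)+m\},\qquad n_1(A)<4\kappa\{F_{\bb}(A)+m\}\qquad\text{for all }A\in\mathcal A.
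\end{equation}
This uses no measured response. The next result needs no assumption on $\mu$ or $\bb_0$.

\begin{theorem}\label{th:pilot}
Assume \eqref{eq:surrogate}. With probability at least $1-N^{-4}$, system \eqref{eq:match} has a solution, and for every solution $\wt\bb$ there is a set $\cE\subset\cU$ such that
\[
\sum_{i\in\cE}\max\{r_{\wt\bb}(\z_i),r_0(\z_i)\}\le Bm,
\qquad
\frac1B\le\frac{r_{\wt\bb}(\z_i)}{r_0(\z_i)}\le B\quad\text{for }i\in\cU\setminus\cE .
\]
\end{theorem}

The estimator $\wt\bb$ need not be consistent, and $\cE$ is unknown. A design that is optimal at $\wt\bb$ might rely on a few units of high leverage in $\cE$. We therefore need a design that remains informative after any set with few expected cases is deleted. Let
\[
W=\Bigl\{w\in[0,1]^{\cU}:\sum_{i\in\cU}w_i\le C\Bigr\}.
\]

\begin{theorem}\label{th:robust}
For any $\z_i\in\mathbb R^d$, $a_i\ge0$ $(i\in\cU)$ and $M>0$, there exist $w^*\in W$ and $\cT\subset\{i:a_i>0\}$, with $\sum_{i\in\cT}a_i\le2dM$, such that
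\[
\sum_{i\in\cU\setminus\cE}w^*_ia_i\z_i\sq\ \succeq\ \frac1{2d}\sum_{i\in\cU\setminus\cT}w_ia_i\z_i\sq
\]
for every $w\in W$ and every $\cE\subset\cU$ with $\sum_{i\in\cE}a_i\le M$.
\end{theorem}

The proof obtains $w^*$ from a concave--convex saddle point problem. It combines the optimality condition for D-optimal designs \citep{kiefer60} with the idea of reweighting rows to cap their leverage \citep{cohen15}. Algorithm~\ref{alg:pilot} builds one design for each case of (C2) and averages them, so the case need not be known.

\begin{algorithm}[ht]
\caption{Surrogate-based pilot design}\label{alg:pilot}
\begin{algorithmic}
\State \textbf{Input}: $\{(s_i,\z_i):i=1,\dots,N\}$, the budget $C$, the bound $\kappa$.
\State \textbf{Output}: Sampling probabilities $\bar w\in W$.
\State (a) Take a solution $\wt\bb$ of \eqref{eq:match}, or $\wt\bb=\mathbf 0$ if there is none. Put $\wt r_i=r_{\wt\bb}(\z_i)$.
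\State (b) Apply Theorem~\ref{th:robust} with $M=2Bm$, first to $a_i=\wt r_i$ and then to $a_i=\wt r_i\,1\{\wt r_i\le1/(2B)\}$. Call the resulting vectors $w^{(1)}$ and $w^{(2)}$.
\State (c) Return $\bar w_i=(C/N+w_i^{(1)}+w_i^{(2)})/3$.
\end{algorithmic}
\end{algorithm}

\subsection{Prediction-optimal sampling}

Algorithm~\ref{alg:main} follows the two-stage layout and trace criterion of \citet{chaudhuri15}, with uniform sampling replaced by $\bar w$. A small sample $\cS_1$ gives a preliminary estimator $\wh\bb_1$. A second small sample $\cS_2$ keeps the final information matrix from degenerating. The rest of the budget is spent on a separate part $\cU_3$ of the pool. Define
\[
\bH(w,\bb)=\sum_{i\in\cS_2}v_{\bb}(\z_i)\z_i\sq+\sum_{i\in\cU_3}w_iv_{\bb}(\z_i)\z_i\sq,
\qquad
\wh\D=\frac1N\sum_{i\in\cU}v_{\wh\bb_1}(\z_i)\z_i\sq .
\]
For a fraction $\eta\in(0,1/10]$, the sampling probabilities on $\cU_3$ solve the convex program
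\begin{equation}\label{eq:design}
\wh w\in\arg\min_{w\in[0,1]^{\cU_3}}\tr\{\wh\D\,\bH(w,\wh\bb_1)^{-1}\}
\quad\text{subject to}\quad\sum_{i\in\cU_3}w_i\le(1-4\eta)C .
\end{equation}

\begin{algorithm}[ht]
\caption{Two-round risk prediction}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: The inputs and the output $\bar w$ of Algorithm~\ref{alg:pilot}, and $\eta\in(0,1/10]$.
\State \textbf{Output}: A predictor $\wh r$.
\State (a) Assign the units of $\cU$ independently to $\cU_1,\cU_2,\cU_3$ with probabilities $\eta,\eta,1-2\eta$. For $k=1,2$, put each $i\in\cU_k$ in $\cS_k$ independently with probability $\bar w_i$.
\State (b) Measure $\cS_1$ and compute its logistic maximum likelihood estimator $\wh\bb_1$.
\State (c) Solve \eqref{eq:design}. Put each $i\in\cU_3$ in $\cS_3$ independently with probability $\wh w_i$.
\State (d) Measure $\cS_2\cup\cS_3$ and compute its unweighted maximum likelihood estimator $\wh\bb$. Return $r_{\wh\bb}$ clipped to $[N^{-3},1-N^{-3}]$.
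\State If a step is undefined, or would bring the number of measurements above $C$, stop before that step and return $\wh r\equiv1/2$.
\end{algorithmic}
\end{algorithm}

The algorithm never measures more than $C$ responses. Our main result is the following.

\begin{theorem}\label{th:main}
There are absolute constants $c,K>0$ with the following property. Under (C1) and (C2), if $\eta\in(0,1/10]$ and $\Delta\le c\eta^3$, then the output of Algorithm~\ref{alg:main} satisfies
\[
R(\wh r)\le(1+K\eta)\,V^* .
\]
\end{theorem}

There is no additive remainder, and $d$, $C$, $\kappa$, $\bb_0$ and the law of $(S,\Z)$ may all vary with $N$. For example, $\eta=\min(1/10,1/\log N)$ gives $R(\wh r)\le\{1+o(1)\}V^*$ uniformly over problems with $\Delta\log^3N\to0$.

We next show that more rounds or other predictors cannot improve the leading term. Let $P_{\bb}$ be the law that keeps the distribution of $(S,\Z)$ and replaces $r_0$ by $r_{\bb}$. Write $R_{\bb}$ for the excess loss under $P_{\bb}$, and put
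\[
\cN(\epsilon)=\{\bb:G\|\bb-\bb_0\|_\J^2\le\epsilon^2\}.
\]
On this set the log-odds at $\z$ move by at most $\epsilon\rho(\z)$.

\begin{theorem}\label{th:lower}
Assume (C1), and let $\epsilon=(dG)^{1/3}\le c$.
\begin{enumerate}
\item[(i)] Every procedure that has budget $C$ under each $P_{\bb}$, $\bb\in\cN(\epsilon)$, satisfies
\[
\sup_{\bb\in\cN(\epsilon)}R_{\bb}(\wh r)\ge(1-K\epsilon)\,V^* .
\]
\item[(ii)] Assume also (C2), with $1/(64B^2)$ in place of $1/(2B^2)$ in case (c), and let $\Delta\le c\eta^3$. Then Algorithm~\ref{alg:main}, run with $2\kappa$ in place of $\kappa$, satisfies
\[
\sup_{\bb\in\cN(\epsilon)}R_{\bb}(\wh r)\le(1+K\eta)\,V^* .
\]
\end{enumerate}
\end{theorem}

Finally, we compare with \citet{park26}. For a design $\pi$ bounded away from zero, their leading term for the excess loss of the IPW estimator is, in the present model,
\[
V^{\rm IPW}(\pi)=\frac1{2N}\int\frac{v_0(\z)\,\z\T\D^{-1}\z}{\pi(\z)}\,d\mu(\z).
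\]
Their design minimizes this quantity.

\begin{corollary}\label{cor:ipw}
Let $\D$ be finite and invertible.
\begin{enumerate}
\item[(i)] $V^*\le V^{\rm IPW}(\pi)$ for every design bounded away from zero. If $\mu$ gives no mass to proper linear subspaces, the inequality is strict unless $\pi$ is constant $\mu$-almost everywhere.
\item[(ii)] Fix a law with bounded $\Z$, and let $C/\log^2N\to\infty$. With $\eta=(\log^2N/C)^{1/3}$, Algorithm~\ref{alg:main} has $R(\wh r)\le\{1+O(\eta)\}V^*$, whether or not \eqref{eq:surrogate} holds.
\end{enumerate}
\end{corollary}

\begin{remark}
The lower bound on the sampling probabilities in \citet{park26} forces $C$ to be of order $N$. In that regime Corollary~\ref{cor:ipw} gives
\[
R(\wh r)\le V^*+O(N^{-4/3}\log^{2/3}N),\qquad V^*\le\inf_\pi V^{\rm IPW}(\pi).
\]
So Algorithm~\ref{alg:main} has the optimality property of their Theorem~3, typically with a strictly smaller leading term. The gain from dropping the weights is known, as noted in the Introduction. What is new in Theorem~\ref{th:main} is that $V^*$ is reached uniformly in cases (b) and (c).
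\end{remark}

\section{Analytical examples}\label{sec:examples}

In the first two examples the sensitivity is any function with values in $[1/3,2/3]$, so that $\kappa=2$. The calculations are in Section~\ref{sm:examples}.

\subsection{When cases are rare}\label{sec:gauss}

Given $S=0$, let $\z=(1,\bu)$, where $\bu$ is standard normal in $\mathbb R^{d-1}$. Let $\z\T\bb_0=b(u_1-a)$ with $a\ge1$ and $b\ge2a$. With $\varphi$ the standard normal density, put $\theta=\varphi(a)/b$ and $n=\min(C,N\theta)$. Then (C1) and (C2)(c) hold, and
\[
\Delta\le K\,\frac{d^2(d+\log^2N)\log N}{n},\qquad V^*\le Kd\max\Bigl(\frac\theta C,\frac1N\Bigr).
\]
Take $d$ fixed, $a=(\log N)^{1/2}$, $b=2a$, $C=\log^7N$ and $\eta=1/\log N$. The prevalence among unlabeled units is at most $N^{-1/2}$. With probability tending to one, a uniform pilot finds no case even if it uses the whole budget. Algorithm~\ref{alg:main} nevertheless has excess loss at most $\{1+o(1)\}V^*$.

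\subsection{When weighting is costly}\label{sec:groups}

Let $\z=(1,u)$, $\bb_0=(0,1)$, $\theta=N^{-\gamma}$ with fixed $0<\gamma<1/2$, and $C=N\theta$. Given $S=0$, let $u$ take each of the values $0$ and $-1$ with probability $\theta$, and the value $\log\theta$ otherwise. Then (C1) and (C2)(b) hold with $\Delta\le K\log^3N/C$. For $\eta=1/10$ and large $N$,
\[
R(\wh r)\le K\,\frac{\log^2N}{N},\qquad\inf_\pi V^{\rm IPW}(\pi)\ge\frac c{N^{1-\gamma}}.
\]
The improvement over the optimal IPW value is thus polynomial in $N$.

\subsection{When surrogates are absent or uninformative}

We adapt the circle example of \citet{dasgupta05}. Given $S=0$, let $\z=(1,\bu)$ with $\bu$ uniform on the unit circle. For a unit vector $\bpsi$, put
\[
g_{\bpsi}(\bu)=\expit\{(\bu\T\bpsi-1)/\theta^2\},\qquad\theta=1/(100C).
\]
Consider three families indexed by $\bpsi$, where ``risk'' means $\Pr(Y=1\mid S=0,\z)$.
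\begin{enumerate}
\item[(i)] $S\equiv0$, and the risk is $g_{\bpsi}$.
\item[(ii)] $S$ is a fair coin independent of $\Z$, and the risk is $1-g_{\bpsi}$.
\item[(iii)] $S$ is a fair coin independent of $\Z$, and the risk is $(1+g_{\bpsi})/4$.
\end{enumerate}
The first two are logistic. The third lies in the smooth model $(1+r_{\bb})/4$, and we define its $V^*$ by using the Fisher information of that model in \eqref{eq:oracle}. Families (ii) and (iii) satisfy \eqref{eq:surrogate} with $\kappa=4$.

\begin{theorem}\label{th:necessary}
Let $C\le N^{1/2}$. In each of the three families, $V^*\le K/C^2$ for all $\bpsi$, but every procedure with budget $C$ has $\sup_{\bpsi}R(\wh r)\ge c/C$. In (i) and (ii), Condition (C1) holds with $G=K\log^2N/C$.

If instead the risk is $g_{\bpsi}$ and the sensitivity lies in $[1/3,2/3]$, then Algorithm~\ref{alg:main} with $\kappa=2$ and $\eta=1/10$ has $R(\wh r)\le K/C^2$ for all $\bpsi$, provided $C\ge K\log^3N$.
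\end{theorem}

At $C=N^{1/2}$, the surrogate improves the attainable loss from order at least $N^{-1/2}$ to $O(N^{-1})$. In answer to the question of \citet{chaudhuri15}, family (i) shows that no first stage based on covariates and labels alone makes the oracle value uniformly attainable, while Theorem~\ref{th:main} gives one based on a surrogate. Family (ii) shows that the restrictions on high risks in (C2)(b) and (c) cannot simply be dropped, since a positive-only surrogate need not locate rare controls. Family (iii) shows that Theorem~\ref{th:main} does not extend to all smooth models.

\section{Discussion}\label{sec:discussion}

A positive-only surrogate with unknown sensitivity does not identify the risk, but it does locate the informative units. For logistic models this is enough to attain the oracle cross-entropy in two rounds, with the sharp constant and without a pilot cost that grows with the inverse prevalence.

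The results have limits. They are confined to correctly specified logistic models, whereas \citet{park26} treat general smooth models at a fixed distribution. Cases (b) and (c) need a value of $\kappa$. A slowly growing choice such as $\log N$ covers every fixed bound in case (b), at the price of logarithmic factors in $\Delta$. The numerical constants and the powers of $d$ and $\kappa$ have not been optimized, and we report no numerical experiments. Finally, \eqref{eq:match} is a nonconvex system with $N^{O(d)}$ distinct constraints. Finding an efficiently computable substitute for large $d$ remains open.

\clearpage
\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

All choices in the algorithms can be made measurably. The solution set of \eqref{eq:match} is open, so one may take its first point in an enumeration of $\mathbb Q^d$. The conditions defining $w^*$ and $\wh w$ are semialgebraic in their numerical inputs.

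\subsection{Proof of Theorem \ref{th:pilot}}

We use the relative deviation inequality of \citet{haussler92}. Let $\mathcal F$ be a suitably measurable class of $[0,1]$-valued functions with at most $n_{\mathcal F}$ distinct restrictions to any $2N$ points. Let $\Sigma f$ denote the sum of $f$ over $N$ independent and identically distributed observations. Then, for $0<\alpha<1$ and $m>0$,
\[
\Pr\bigl\{\exists f\in\mathcal F:\ |\Sigma f-N\E f|>\alpha(m+\Sigma f+N\E f)\bigr\}\le4n_{\mathcal F}\,e^{-\alpha^2m/16}.
\]
Take $\alpha=1/3$ and the two classes $\{s1_A(\z)\}$ and $\{(1-s)r_0(\z)1_A(\z)\}$, $A\in\mathcal A$. Half-spaces have VC dimension $d+1$, so $n_{\mathcal F}\le(2N+1)^{2(d+1)}\le N^{8d}$. The total failure probability is at most $8N^{8d}N^{-20d}\le N^{-4}$.

Outside the failure event, each of $n_1(A)$ and $N\nu(A)$ is at most twice the other plus $m/2$. The same holds for $F_{\bb_0}(A)$ and $N\lambda(A)$. With \eqref{eq:surrogate}, this gives
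\[
F_{\bb_0}(A)\le2\kappa\{N\nu(A)+1\}+m/2\le4\kappa n_1(A)+\kappa m+2\kappa+m/2<4\kappa\{n_1(A)+m\}.
\]
The reverse inequality follows in the same way, so $\bb_0$ solves \eqref{eq:match}.

Any two solutions $\bb,\bb'$ satisfy
\begin{equation}\label{eq:two}
F_{\bb}(A)\le16\kappa^2\{F_{\bb'}(A)+2m\}=(B/8)\{F_{\bb'}(A)+2m\},\qquad A\in\mathcal A.
\end{equation}
Put $\phi_{\bb}(\z)=\min\{1,\exp(\z\T\bb)\}$, so that $r_{\bb}\le\phi_{\bb}\le2r_{\bb}$. With $l=\log(B/2)>0$, the set
\[
A(\bb,\bb')=\{\phi_{\bb}>(B/2)\phi_{\bb'}\}=\{\z\T\bb'<-l\}\cap\{\z\T(\bb-\bb')>l\}
\]
belongs to $\mathcal A$. On this set $r_{\bb'}\le4r_{\bb}/B$. Hence \eqref{eq:two} gives $F_{\bb}(A)\le F_{\bb}(A)/2+Bm/4$ for $A=A(\bb,\bb')$, that is, $F_{\bb}(A)\le Bm/2$. Off this set, $r_{\bb}\le Br_{\bb'}$. The theorem follows with
$\cE=\{i\in\cU:\z_i\in A(\wt\bb,\bb_0)\cup A(\bb_0,\wt\bb)\}$.\done

\subsection{Proof of Theorem \ref{th:robust}}

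Indices with $a_i=0$ play no role, so assume all $a_i>0$. For $\gamma>0$, $w\in W$ and $t\in[0,\infty)^{\cU}$, define
\[
\A(w,t)=\gamma\,\Id+\sum_iw_ia_ie^{-t_i}\z_i\sq,\qquad
\Phi(w,t)=\log\det\A(w,t)+\frac1{2M}\sum_ia_it_i .
\]
The function $\Phi$ is concave in $w$. By the Cauchy--Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $t$, so $\Phi$ is convex in $t$.

Since $\log\det\A\ge d\log\gamma$, there is $\bar t>0$ such that $\Phi(w,t)>\Phi(w,0)$ for all $w\in W$ whenever some $t_i\ge\bar t$. A continuous concave--convex function on a product of compact convex sets has a saddle point \citep{sion58}. Let $(w^*,t)$ be one on $W\times[0,\bar t\,]^{\cU}$, maximizing in $w$ and minimizing in $t$. Then all $t_i<\bar t$. Write $\A=\A(w^*,t)$, $\ell_i=\z_i\T\A^{-1}\z_i$ and $\cT=\{i:t_i>0\}$. Note that
\[
\z_i\sq\preceq\ell_i\A,\qquad\sum_iw_i^*a_ie^{-t_i}\ell_i\le d.
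\]

Optimality in $t$ gives $w_i^*e^{-t_i}\ell_i\le1/(2M)$, with equality on $\cT$. Therefore $\sum_{\cT}a_i\le2dM$. Moreover, if $\sum_{\cE}a_i\le M$, then $\sum_{\cE}w^*_ia_ie^{-t_i}\z_i\sq\preceq\A/2$, and so
\[
\gamma\,\Id+\sum_{i\notin\cE}w_i^*a_i\z_i\sq\succeq\A/2 .
\]
Optimality in $w$ gives $\sum_iw_ia_ie^{-t_i}\ell_i\le\sum_iw_i^*a_ie^{-t_i}\ell_i\le d$ for every $w\in W$. Hence
\[
\sum_{i\notin\cT}w_ia_i\z_i\sq\preceq d\,\A .
\]
Combine the last two displays, and let $\gamma\downarrow0$ along a sequence on which $\cT$ is constant and $w^*$ converges.\done

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Consequences of (C1).}
Assume (C1) with $G\le1$, as is the case in Theorems~\ref{th:main} and~\ref{th:lower}. Call $\z$ \emph{ordinary} if $\rho(\z)=1$ and \emph{remote} otherwise. Put $\omega=v_0e^{4\rho}1\{\rho>1\}$, so that $\int\omega\,d\mu\le N^{-10}$. Since $\z\sq\preceq G\rho^2\J$,
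\begin{equation}\label{eq:point}
v_0\z\sq\preceq Gv_0\J\ \text{ at ordinary points},\qquad
v_0\z\sq\preceq G\omega\J\ \text{ at remote points}.
\end{equation}
Thus $\D$ is finite, and $\J\preceq N\D$. Also $d=\tr(\J^{-1}\J)\le GN\int\pi^\circ v_0\rho^2d\mu\le G(C/4+N^{-9})$, whence
\begin{equation}\label{eq:size}
N\ge C\ge d/G .
\end{equation}

Suppose $|\z\T(\bb-\bb_0)|\le\epsilon\rho(\z)$ with $0\le\epsilon\le1$. This holds for all $\z$ if $\bb\in\cN(\epsilon)$. The logarithms of $r_{\bb}$, $1-r_{\bb}$ and $v_{\bb}$ are $1$-Lipschitz functions of $\z\T\bb$, so
\[
|v_{\bb}-v_0|\le v_0(e^{\epsilon\rho}-1)\le\epsilon v_0(e^\rho-1)\le\epsilon(2v_0+\omega/\rho^2).
\]
Hence, for any measure $\mathfrak m$ carried by such points,
\begin{equation}\label{eq:stable}
\pm\int(v_{\bb}-v_0)\z\sq d\mathfrak m\ \preceq\ \epsilon\Bigl\{2\int v_0\z\sq d\mathfrak m+G\J\int\omega\,d\mathfrak m\Bigr\}.
\end{equation}
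In particular,
\begin{equation}\label{eq:D}
\D_{\bb}:=\int v_{\bb}\z\sq d\mu\preceq(1+3\epsilon)\D\qquad\text{for }\bb\in\cN(\epsilon).
\end{equation}

The following lemma uses the self-concordance method of \citet{bach10} and \citet{jun21}.

\begin{lemma}\label{lem:mle}
Fix at most $N$ points $\z_i$ with $\sum_i\omega(\z_i)\le N^{-4}$, and let the $y_i$ be independent Bernoulli variables with means $r_0(\z_i)$. Suppose that, for some $\tau>0$,
\[
\bH=\sum_iv_0(\z_i)\z_i\sq\succeq(G/\tau)\J,\qquad\epsilon=(\tau dL)^{1/2}\le c.
\]
With probability at least $1-2N^{-4}$, the maximum likelihood estimator $\wh\bb$ exists, is unique and lies in $\cN(K\epsilon)$. Its clipped predictor, taken to be $1/2$ if $\wh\bb$ does not exist, satisfies
\[
R(\wh r)\le(1+K\epsilon)\tfrac12\tr(\D\bH^{-1})+KN^{-3}.
\]
\end{lemma}

\noindent\emph{Proof.}
Put $\be_i=\bH^{-1/2}\z_i$ and $|\bh|_\rho=\max_i|\be_i\T\bh|/\rho(\z_i)$. Then $\|\be_i\|^2\le\tau\rho(\z_i)^2$, so $|\bh|_\rho\le\tau^{1/2}\|\bh\|$. The score $\bxi=\sum_i\be_i\{y_i-r_0(\z_i)\}$ has mean zero and identity covariance.

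The part of $\bxi$ from remote points has second moment at most $\tau N^{-4}$, so its norm exceeds one with probability at most $N^{-4}$. In any fixed unit direction, the ordinary part has variance at most one and summands bounded by $\tau^{1/2}\le L^{-1/2}$. Apply Bernstein's inequality in the $d\le N$ coordinate directions and in the directions of the $\be_i$. This gives an event $\mathcal G$, of probability at least $1-2N^{-4}$, on which
\[
\|\bxi\|\le K_1(dL)^{1/2},\qquad|\bxi|_\rho\le K_1(\tau L)^{1/2},
\]
with $K_1$ absolute. Take $c$ so small that $4K_1\epsilon\le1/12$, and work on $\mathcal G$.

Let $\Lambda(\bh)$ be the negative log-likelihood at $\bb_0+\bH^{-1/2}\bh$. It is strictly convex, with gradient $-\bxi$ at zero. Since $G\J\preceq\bH$, inequality \eqref{eq:stable} gives
\[
\|\nabla^2\Lambda(\bh)-\Id\|\le3|\bh|_\rho\qquad\text{if }|\bh|_\rho\le1 .
\]
On the ball of radius $b=4K_1(dL)^{1/2}$, the right side is at most $1/4$. On its boundary, therefore, $\Lambda(\bh)-\Lambda(\mathbf 0)\ge-b^2/4+3b^2/8>0$. So the minimizer $\wh\bh$ exists and lies in the ball. As $G\|\wh\bb-\bb_0\|_\J^2\le\tau\|\wh\bh\|^2$, we get $\wh\bb\in\cN(4K_1\epsilon)$.

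The score equation reads $\bxi=\int_0^1\nabla^2\Lambda(t\wh\bh)\,dt\;\wh\bh$. It yields $\|\wh\bh\|\le4\|\bxi\|/3$ and $\|\wh\bh-\bxi\|\le4|\wh\bh|_\rho\|\bxi\|$. Consequently
\[
|\wh\bh|_\rho\le|\bxi|_\rho+4\tau^{1/2}\|\bxi\|\,|\wh\bh|_\rho\le|\bxi|_\rho+|\wh\bh|_\rho/12,
\]
and thus $\|\wh\bh-\bxi\|\le8K_1(\tau L)^{1/2}\|\bxi\|$.

Write $V=\tr(\D\bH^{-1})$. Then $\E\|\bH^{-1/2}\bxi\|_\D^2=V$, $\E\|\bxi\|^2=d$, and $\|\bH^{-1/2}\bh\|_\D^2\le V\|\bh\|^2$ for all $\bh$. By Minkowski's inequality,
\[
\E\bigl(\|\wh\bb-\bb_0\|_\D^2\,1_{\mathcal G}\bigr)\le(1+8K_1\epsilon)^2V .
\]
Taylor's formula and \eqref{eq:D} give $\int\kl(r_0,r_{\wh\bb})d\mu\le\frac12(1+12K_1\epsilon)\|\wh\bb-\bb_0\|_\D^2$ on $\mathcal G$. Clipping multiplies the predicted probability of each outcome by at least $1-N^{-3}$, so it adds at most $2N^{-3}$ to the loss. Off $\mathcal G$, the clipped loss is at most $3L$.\done

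\paragraph{Concentration.}
Now assume the hypotheses of Theorem~\ref{th:main}, and set $\tau=2^{21}\Gamma G/\eta$. Using \eqref{eq:size},
\begin{equation}\label{eq:small}
\tau dL\le2^{21}c\,\eta^2,\qquad\eta^2C\ge L/c,\qquad\eta\ge1/N .
\end{equation}
Below, $c$ is small enough for each step.

We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp12} in the following form. Let $\X_i$ be independent $d\times d$ matrices with $0\preceq\X_i\preceq b\bSig$ and $\sum_i\E\X_i\preceq\bSig$, where $\bSig$ is positive definite. Then, for $0<t\le1$, we have $\pm\sum_i(\X_i-\E\X_i)\preceq t\bSig$ except with probability $2d\exp\{-t^2/(3b)\}$. This follows from the case $\sum_i\E\X_i=\bSig$ by adding small deterministic summands.

We need two consequences. First, take $d=1$ and use \eqref{eq:small}.
\begin{enumerate}
\item[(F1)] A sum of independent $[0,1]$-valued variables with mean at most $C$ exceeds its mean by more than $\eta C$ with probability at most $N^{-4}$.
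\end{enumerate}
Second, let $\Omega=\{\sum_{\cU}\omega(\z_i)\le N^{-4}\}$. By Markov's inequality, $\Pr(\Omega^c)\le N^{-5}$.
\begin{enumerate}
\item[(F2)] Let $\X_i=(1-s_i)q_iv_0(\z_i)\z_i\sq$, where $q_i\in[0,1]$ and the triples $(s_i,\z_i,q_i)$ are independent. Suppose $\bSig\succeq\sum_i\E\X_i$ and $\bSig\succeq(G/\tau)\J$. Then $\pm\sum_i(\X_i-\E\X_i)\preceq\eta\bSig$ on $\Omega$, except with probability $N^{-4}$. This also holds conditionally, given a pool in $\Omega$.
\end{enumerate}
Indeed, by \eqref{eq:point}, each ordinary summand is at most $\tau\bSig$, so the Chernoff inequality applies to them with $b=\tau$ and $t=\eta/2$. The sum of the remote terms and its expectation both lie between $0$ and $\tau\bSig$, and $\tau\le\eta/2$.

Fix a design $\pi$ with $\I_\pi$ invertible, and put $\pi^\dagger=(1-\eta)\pi+\eta\pi^\circ$. Steps 1--3 exclude a bounded number of events, each of probability at most $2N^{-4}$. We abbreviate $v_0(\z_i)$ to $v_i$, and similarly define $r_i$, $\pi_i^\circ$ and $\pi_i^\dagger$.

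\paragraph{Step 1: the pool.}
We may assume that $\Omega$ holds. Apply (F1), and apply (F2) with $\bSig=\J$, $N\D$ and $\I_{\pi^\dagger}$, each of which is at least $\eta\J$. We obtain
\begin{gather}
\sum_{\cU}\pi^\circ_i\le2C,\qquad\sum_{\cU}\pi_i^\circ v_i\z_i\sq\succeq(1-\eta)\J,\label{eq:p1}\\
(1-\eta)N\D\preceq\sum_{\cU}v_i\z_i\sq\preceq(1+\eta)N\D,\label{eq:p2}\\
\sum_{\cU_3}\pi_i^\dagger\le C,\qquad\sum_{\cU_3}\pi_i^\dagger v_i\z_i\sq\succeq(1-3\eta)\I_{\pi^\dagger}.\label{eq:p3}
\end{gather}

In cases (b) and (c), we may also assume the conclusion of Theorem~\ref{th:pilot}. In case (b), enlarge $\cE$ by the units of $\cU$ with $r_i>1-1/\kappa$. Their number is binomial with mean at most $\kappa$, so it exceeds $Bm$ with probability at most $2^{-Bm}\le N^{-4}$. In both cases, then, $\sum_{\cE}\max(\wt r_i,r_i)\le M=2Bm$.

\paragraph{Step 2: the pilot design.}
We claim that
\begin{equation}\label{eq:warm}
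\bar\bH:=\sum_{\cU}\bar w_iv_i\z_i\sq\succeq\frac{\J}{2^{20}\Gamma}.
\end{equation}
In case (a), $\J=C\D$ and $\bar w_i\ge C/(3N)$, so this follows from \eqref{eq:p2}.

In case (b), let $(a_i,w^*,\cT)$ come from the first application of Theorem~\ref{th:robust} in Algorithm~\ref{alg:pilot}. In case (c), use the second. For $i\notin\cE$ we have
\[
v_i\ge\frac{a_i}{2\kappa B},\qquad\pi_i^\circ a_i\ge\frac{\pi_i^\circ v_i}{B}.
\]
In case (b), this follows from $1-r_i\ge1/\kappa$ and Theorem~\ref{th:pilot}. In case (c), $a_i>0$ implies $r_i\le B\wt r_i\le1/2$, which gives the first bound. Also $\pi_i^\circ>0$ implies $\wt r_i\le Br_i\le1/(2B)$, so $a_i=\wt r_i$, which gives the second.

By \eqref{eq:p1}, the vector $(\pi_i^\circ/2)$ lies in $W$. Theorem~\ref{th:robust} therefore yields
\[
\bar\bH\succeq\frac1{6\kappa B}\sum_{i\notin\cE}w_i^*a_i\z_i\sq
\succeq\frac1{24\kappa B^2d}\sum_{i\notin\cE\cup\cT}\pi_i^\circ v_i\z_i\sq .
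\]
On $\cT\setminus\cE$ we have $r_i\le Ba_i$. So \eqref{eq:point} bounds the omitted terms by
\[
\sum_{\cE\cup\cT}v_i\z_i\sq\preceq G(M+2dBM+1)\J\preceq K\Delta\,\J\preceq\J/4 .
\]
With \eqref{eq:p1}, we get $\bar\bH\succeq\J/(48\kappa B^2d)$. This proves \eqref{eq:warm}, since $B^2=2^{14}\kappa^4$.

The argument for \eqref{eq:warm} used only events determined by the pool. Given the pool, $\bH_k=\sum_{\cS_k}v_i\z_i\sq$ has mean $\eta\bar\bH\succeq2(G/\tau)\J$ for $k=1,2$. By (F2) and (F1), we may assume
\begin{equation}\label{eq:H12}
\bH_1\succeq(G/\tau)\J,\qquad\bH_2\succeq(G/\tau)\J,\qquad|\cS_1|+|\cS_2|\le3\eta C .
\end{equation}

\paragraph{Step 3: the second design.}
By Lemma~\ref{lem:mle} and \eqref{eq:small}, we may assume $\wh\bb_1\in\cN(\eta/3)$. Since $G\J\preceq\bH_2$, inequalities \eqref{eq:stable} and \eqref{eq:p2} give, for all $w\in[0,1]^{\cU_3}$ at once,
\begin{gather*}
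(1-\eta)\bH(w,\bb_0)\preceq\bH(w,\wh\bb_1)\preceq(1+\eta)\bH(w,\bb_0),\\
(1-\eta)^2\D\preceq\wh\D\preceq(1+\eta)^2\D .
\end{gather*}
By \eqref{eq:p3}, the vector $w_i^\dagger=(1-4\eta)\pi_i^\dagger$ is feasible in \eqref{eq:design}, and
\[
\bH(w^\dagger,\bb_0)\succeq(1-4\eta)(1-3\eta)(1-\eta)\I_\pi.
\]
Comparing $\wh w$ with $w^\dagger$ gives $\tr\{\D\bH(\wh w,\bb_0)^{-1}\}\le(1+K\eta)\tr(\D\I_\pi^{-1})$.

Condition on everything before the draw of $\cS_3$. Apply (F1), and apply (F2) with $\bSig=\bH(\wh w,\bb_0)$. We may then assume that $|\cS_3|\le(1-3\eta)C$, so that the budget is not exceeded, and that $\bH=\sum_{\cS_2\cup\cS_3}v_i\z_i\sq$ satisfies $\bH\succeq(1-\eta)\bH(\wh w,\bb_0)$. Thus
\[
\tr(\D\bH^{-1})\le(1+K\eta)\tr(\D\I_\pi^{-1}),\qquad\bH\succeq\bH_2\succeq(G/\tau)\J .
\]

\paragraph{Step 4: the final fit.}
All the events above are determined by the pool, the partition, the sets $\cS_k$ and the responses in $\cS_1$. Given these, the responses in $\cS_2\cup\cS_3$ are independent with means $r_i$, so Lemma~\ref{lem:mle} applies. The excluded events have total probability at most $KN^{-4}$, and the loss never exceeds $3L$. Hence
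\[
R(\wh r)\le(1+K\eta)\tfrac12\tr(\D\I_\pi^{-1})+KN^{-3}.
\]
Take the infimum over $\pi$. The last term is absorbed, because $\eta V^*\ge1/(2N^2)$.\done

\subsection{Proof of Theorem \ref{th:lower}}

\paragraph{Part (i).}
We first turn a predictor into an estimator. At an ordinary point $\z$, let $\wh t(\z)$ be the projection of the log-odds of $\wh r(\z)$ onto $[\z\T\bb_0-\epsilon,\z\T\bb_0+\epsilon]$. For $\bb\in\cN(\epsilon)$ this interval contains $\z\T\bb$, so the projection does not increase the loss. By Taylor's formula,
\[
\kl(r_{\bb},\wh r)\ge\tfrac12e^{-\epsilon}v_0\,(\wh t-\z\T\bb)^2 .
\]
Let $\z\T\check\bb$ be the orthogonal projection of $\wh t$ onto the linear functions in $L^2(v_01\{\rho=1\}d\mu)$. By \eqref{eq:point}, $\int_{\{\rho=1\}}v_0\z\sq d\mu\succeq(1-G)\D\succeq(1-\epsilon)\D$. So $\check\bb$ is well defined and bounded, and
\begin{equation}\label{eq:reduce}
R_{\bb}(\wh r)\ge\tfrac12(1-\epsilon)^2\,\E_{\bb}\|\check\bb-\bb\|_\D^2 .
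\end{equation}

Next we bound the Fisher information $\mathcal I(\bb)$ of the adaptive experiment. Let $\delta_i$ indicate that unit $i$ is measured, and put
\[
\pi_{\bb}(\z)=\frac1N\sum_{i=1}^N P_{\bb}(\delta_i=1\mid s_i=0,\z_i=\z).
\]
The budget constraint says that $\pi_{\bb}$ is a design. The score is $\sum_i\delta_i\z_i\{y_i-r_{\bb}(\z_i)\}$, and its terms are martingale differences in the order of measurement. By \eqref{eq:stable},
\[
\mathcal I(\bb)=N\int\pi_{\bb}v_{\bb}\z\sq d\mu\preceq(1+2\epsilon)\I_{\pi_{\bb}}+\epsilon\J .
\]

Take the prior $\bb=\bb_0+(\epsilon\J)^{-1/2}\bh$, where the coordinates of $\bh$ are independent with density $\frac{15}{16}(1-h^2)^2$ on $[-1,1]$. It is supported in $\cN(\epsilon)$, because $Gd/\epsilon=\epsilon^2$. Its information matrix is $10\epsilon\J$.

We now use the van Trees argument \citep{gill95}. The law of the pool and the randomization does not involve $\bb$. Given them, the record of measurements takes finitely many values, with probabilities smooth in $\bb$. Let $\mathbf U$ be the gradient in $\bb$ of the logarithm of prior times likelihood. Integration by parts gives $\E\{(\check\bb-\bb)\mathbf U\T\}=\Id$, where $\E$ now includes the prior. The Cauchy--Schwarz inequality then gives $\E(\check\bb-\bb)\sq\succeq(\E\mathbf U\sq)^{-1}$. With $\bar\pi$ the prior average of $\pi_{\bb}$,
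\[
\E\mathbf U\sq=\E\,\mathcal I(\bb)+10\epsilon\J\preceq(1+2\epsilon)\I_{\bar\pi}+11\epsilon\I_{\pi^\circ}=(1+13\epsilon)\I_{\pi'} .
\]
Here $\pi'$ is a convex combination of $\bar\pi$ and $\pi^\circ$, and so is a design. Thus $\frac12\E\|\check\bb-\bb\|_\D^2\ge V^*/(1+13\epsilon)$, and \eqref{eq:reduce} proves (i).

\paragraph{Part (ii).}
Fix $\bb\in\cN(\epsilon)$. We show that $P_{\bb}$ satisfies (C1) and (C2) with $8G$ and $2\kappa$. Use the design $\pi^\circ$ in cases (a) and (b), and $\pi^\circ1\{\rho=1\}$ in case (c). By \eqref{eq:point} and \eqref{eq:stable}, its information at $\bb$ is finite and at least $\J/2$. The new function $\rho'$ in (C1) therefore satisfies $\rho'\le\max(1,\rho/2)$. On $\{\rho'>1\}$ we have $v_{\bb}e^{4\rho'}\le v_0e^{3\rho}\le\omega$, which gives (C1).

At ordinary points, $r_{\bb}/r_0$ and $(1-r_{\bb})/(1-r_0)$ lie in $[2/3,3/2]$. At remote points, $|r_{\bb}-r_0|\le\rho e^\rho v_0\le\omega$. So \eqref{eq:surrogate} carries over to $P_{\bb}$ with $2\kappa$. In case (b), Markov's inequality gives
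\[
\mu\{r_{\bb}>1-1/(2\kappa)\}\le\kappa/N+2\kappa N^{-10}\le2\kappa/N.
\]
In case (c), $r_{\bb}\le1/(32B^2)=1/\{2(4B)^2\}$ wherever the design is positive. Hence (C2) holds, and $\Delta$ grows by a factor of at most $256$.

Finally, for any design $\pi$, put $\pi^\dagger=(1-\epsilon)\pi+\epsilon\pi^\circ$. Then $\I_{\pi^\dagger}\succeq G\J$, so by \eqref{eq:stable} its information at $\bb$ is at least $(1-3\epsilon)(1-\epsilon)\I_\pi$. With \eqref{eq:D}, the oracle value of $P_{\bb}$ is at most $(1+K\epsilon)V^*$. Since $\epsilon\le\Delta^{1/3}\le\eta$, Theorem~\ref{th:main} proves (ii).\done

\subsection{Proof of Corollary \ref{cor:ipw}}

Let $\A=\I_\pi/N$. Expanding the square gives the Gauss--Markov identity
\[
V^{\rm IPW}(\pi)-\tfrac12\tr(\D\I_\pi^{-1})=\frac1{2N}\int\pi v_0\,\bigl\|\D^{-1}\z/\pi-\A^{-1}\z\bigr\|_\D^2\,d\mu\ \ge0 .
\]
Equality forces $\A\D^{-1}\z=\pi(\z)\z$ for $\mu$-almost all $\z$. If proper subspaces are $\mu$-null, one of the finitely many eigenspaces of $\A\D^{-1}$ must be $\mathbb R^d$, and then $\pi$ is constant. This proves (i).

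For (ii), (C1) and (C2)(a) hold with $G=\operatorname{ess\,sup}\z\T\D^{-1}\z/C$. Thus $\Delta=O(\log N/C)=o(\eta^3)$, and Theorem~\ref{th:main} applies.\done

\subsection{Proof of Theorem \ref{th:necessary}}

\paragraph{Oracle value and upper bound.}
In all four settings $\Pr(S=0)\ge1/2$. In the last one this holds because $\nu\le2\lambda\le\mu$. Put $t=(1-\bu\T\bpsi)/\theta^2=\|\bu-\bpsi\|^2/(2\theta^2)$. For uniform $\bu$ and $0\le x\le2$, the probability that $\|\bu-\bpsi\|\le x$ lies in $[x/4,x/2]$. Integrating the upper bound gives
\[
\E g_{\bpsi}\le\E e^{-t/2}\le\tfrac12\int_0^\infty e^{-x^2/(4\theta^2)}dx\le\theta .
\]

Let $\bpsi^\perp$ be a unit vector orthogonal to $\bpsi$, and replace $\z$ by its invertible linear image $(1,\bu\T\bpsi^\perp/\theta,t)$. This vector has norm at most $1+t$. As $v_0\le e^{-t}$, we get $\tr\D\le K\theta$.

Let $A_{\bpsi}=\{\|\bu-\bpsi\|\le\theta\}$ and $\pi^\circ=(C^2/N)1_{A_{\bpsi}}$, which is a design. On this arc $v_0\ge c$. The conditional second moment matrix of $\z$ on the arc is positive definite and continuous in $\theta\in(0,1/100]$. As $\theta\to0$, it tends to that of $(1,U,U^2/2)$ with $U$ uniform on $[-1,1]$, which is also positive definite. Therefore $\J\succeq cC\,\Id$, and $V^*\le K\theta/C\le K/C^2$.

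In family (iii), the weight $v_0=g_{\bpsi}(1-g_{\bpsi})$ is replaced by $v_0^2/\{16p(1-p)\}$, where $p=(1+g_{\bpsi})/4$. This is at most $v_0$, and at least $c$ on the arc, so the same bound on $V^*$ holds.

In the logistic settings, $G=KL^2/C$ gives $\rho\le\max\{1,(1+t)/(40L)\}$. On $\{\rho>1\}$ we then have $v_0e^{4\rho}\le e^{1-0.9(1+t)}\le N^{-10}$, so (C1) holds. In the last setting, (C2)(b) holds with $\kappa=2$, because $g_{\bpsi}\le1/2$. Since $\Delta\le KL^3/C$, Theorem~\ref{th:main} gives the upper bound.

\paragraph{Lower bound.}
In (i)--(iii), the risk is $b+b'g_{\bpsi}$ with $(b,b')=(0,1)$, $(1,-1)$ or $(1/4,1/4)$. The law of the pool does not involve $\bpsi$. Draw $\bpsi$ uniformly. With independent uniform variables $\zeta_i$ on $(0,1)$, generate
\[
y_i=1\{\zeta_i\le b+b'g_{\bpsi}(\bu_i)\},\qquad y_i^0=1\{\zeta_i\le b\},\qquad i\in\cU.
\]
Run the procedure on $y^0$ with the same pool and randomization, and abort it if it asks for more than $10C$ responses. Call its output $f$, with $f\equiv1/2$ after an abort. This run is independent of $\bpsi$.

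At each of its queries $\zeta_i$ is a fresh uniform variable, so $y_i\ne y_i^0$ with probability at most $\E g_{\bpsi}\le\theta$. Some queried pair therefore differs with probability at most $10C\theta=1/10$. By Markov's inequality, the real run makes more than $10C$ queries with probability at most $1/10$. Hence $\wh r=f$ with probability at least $4/5$.

On $A_{\bpsi}$ we have $g_{\bpsi}-g_{-\bpsi}\ge1/3$, so the risks under $\bpsi$ and $-\bpsi$ differ by at least $1/12$. Also $\mu(A_{\bpsi})\ge\theta/8$. By Pinsker's inequality, the excess losses of any fixed $f$ under $\bpsi$ and $-\bpsi$ add up to at least $\theta/1152$. So $f$ has loss at least $\theta/2304$ with probability at least $1/2$, and $\wh r$ has such a loss with probability at least $3/10$. The average of $R(\wh r)$ over $\bpsi$ is thus at least $c/C$.\done

\subsection{Calculations for Sections \ref{sec:gauss} and \ref{sec:groups}}\label{sm:examples}

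In both examples $\nu\le2\mu$, so $\Pr(S=0)\ge1/3$.

For Section~\ref{sec:gauss}, use the coordinates $(1,t,\bu')$, where $t=b(u_1-a)$ and $\bu'=(u_2,\dots,u_{d-1})$. The density of $t$ is
\[
\theta\exp\{-at/b-t^2/(2b^2)\}\le\theta e^{|t|/2}.
\]
Since $v_0\le e^{-|t|}$, we get $\D\preceq K\theta\,\Id$. Similarly, the prevalence given $S=0$ is at most $\varphi(a)+2\theta\le2\varphi(a)$.

Let $k=\log(2B^2)$, an absolute constant as $\kappa=2$. On the slab $-k-1\le t\le-k$, we have $r_0\le1/(2B^2)$, $v_0\ge c$, and the density of $t$ lies between $c\theta$ and $K\theta$. Let $\pi^\circ$ equal $cn/(N\theta)$ on the slab and zero elsewhere. This is a design satisfying (C2)(c), and $\J\succeq cn\,\Id$. Hence $V^*\le Kd\theta/n$.

Put $X=1+|t|+\|\bu'\|$ and $G=K(d+L^2)/n$. Then $\rho\le\max[1,X/\{40(d^{1/2}+L)\}]$. On $\{\rho>1\}$,
\[
v_0e^{4\rho}\le e^{-|t|+X/2}=e^{1+\|\bu'\|-X/2}\le\exp(1+\|\bu'\|-20d^{1/2}-20L).
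\]
Gaussian concentration gives $\E e^{\|\bu'\|}\le\exp(d^{1/2}+1/2)$, and (C1) follows.

For Section~\ref{sec:groups}, let $\pi^\circ=1/2$ on $\{u=0\}\cup\{u=-1\}$ and zero elsewhere. Then $\J\succeq cC\,\Id$, so (C1) holds with $G=KL^2/C$ and $\rho=1$ almost everywhere. Condition (C2)(b) holds because $r_0\le1/2$. For large $N$, $\tr\D\le K\theta\log^2\theta$. This gives $V^*\le KL^2/N$, and Theorem~\ref{th:main} bounds $R(\wh r)$.

At $u=\log\theta$ we have $v_0\,\z\T\D^{-1}\z\ge v_0\|\z\|^2/\tr\D\ge c$. This point has $\mu$-mass at least $c$, so every design has $\pi\le KC/N$ there. Therefore $V^{\rm IPW}(\pi)\ge c/C$.\done

\end{document}
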